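# Vehicle Platooning with Limited Position Changes: An Approximation Scheme for Road Segments of Comparable Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** The energy that a vehicle saves in a platoon depends on its position, and savings can be shared by resequencing between road segments. We study on-road resequencing, where no vehicle may move more than $K$ positions at a time. The known exact algorithm takes time exponential in the square of the number of segments. We give an approximation scheme for any number of segments and heterogeneous vehicles, for both total and maximum energy usage. It runs in polynomial time whenever the coefficient of variation of the segment lengths is bounded, even if $K$ is part of the input. The limit $K$ is respected exactly. The optimal value and the battery allowances are exceeded by at most an $\epsilon$ fraction of the energy that position can affect. If, in addition, batteries do not bind and savings are bounded away from 100%, we obtain a polynomial time approximation scheme (PTAS), which is efficient for fixed $K$. Unless $P=NP$, the battery tolerance cannot be removed, and the maximum usage objective has no fully polynomial scheme, even for $K=1$. Under the same condition on the lengths, the method extends to charging decisions and to the variance of the final states of charge.

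**2020 Mathematics Subject Classification.** Primary: 90B06. Secondary: 68W25, 90C27, 68Q17.

## 1 Introduction

Vehicles in a *platoon* follow each other closely in order to reduce aerodynamic drag. The leader saves the least energy, and the vehicles at the rear save the most. An operator therefore changes the sequence during the journey, to protect weak batteries and to give the best positions to the heaviest consumers.

When this happens at highway speed, a vehicle can move only a few positions at each opportunity. Chen and Hall (2026a) model this by a limit $K$ on the position change between consecutive road segments. For $n$ vehicles and $m$ segments, they minimize the maximum energy usage in $O((\log n+m\log K)\,n\,(2K)^{2m^2K+m})$ time. Their heuristics for arbitrary $n$ and $m$ assume unrestricted resequencing. This leaves open whether a large platoon on a long journey can be resequenced near-optimally, on the road, in polynomial time. We show that it can, provided that the segment lengths are not extremely uneven.

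Three obstacles arise. First, the unrestricted optimum is not a usable benchmark, since a vehicle may need the whole journey to reach the rear. Second, positions cannot simply be rounded, since the saving may change sharply between adjacent positions. Third, an optimal schedule may move vehicles at the full rate $K$, which leaves no spare capacity for correcting errors.

We establish the following results.

1. We give an additive approximation scheme for total and for maximum energy usage, with an arbitrarily small tolerance on the battery constraints. The number of vehicles, the number of segments, the limit $K$, the vehicle data and the positional savings are all part of the input. The running time is polynomial when the segment lengths have a bounded coefficient of variation.
2. If batteries also do not bind and savings are bounded away from 100%, the scheme is a PTAS. For fixed $K$ it is an efficient PTAS (EPTAS), meaning that the degree of the polynomial does not depend on the accuracy.
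3. We prove strong NP-hardness for every fixed $K\ge1$, even for identical vehicles and lengths within a factor of two. This explains the battery tolerance, and excludes a fully polynomial scheme (FPTAS) for maximum usage unless $P=NP$.
4. Under the same condition on the lengths, we optimize resequencing jointly with charging, again with a battery tolerance. When batteries do not bind, we also minimize the variance of the final states of charge to any fixed additive accuracy.

Section 2 discusses earlier work, and Section 3 gives the model and three lemmas. Section 4 contains the hardness result and the approximation scheme. Section 5 treats the two extensions, and Section 6 lists open questions.

## 2 Related Literature

### 2.1 Platoon resequencing

Guo and Meng (2025) compare resequencing rules for reducing the variance of the state of charge (SoC). Zheng and Guo (2025) use reinforcement learning and also seek to limit position changes. Liu et al. (2026) combine resequencing with charging. These studies assess their methods computationally.

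Chen and Hall (2026a) classify the complexity of the unrestricted problem, give approximation schemes for fixed $n$, and introduce the model studied here. They name the integration of sequencing and charging as a direction for research. Their open case, with three segments and identical vehicles, has since been proved strongly NP-hard (Chen and Hall 2026b, 2026c).

### 2.2 Scheduling and permutation routing

With identical vehicles and no limit on position changes, minimizing maximum usage is a case of makespan scheduling with bag constraints. That problem has a PTAS (Das and Wiese 2017) and an EPTAS (Grage et al. 2019), which Chen and Hall (2026c) apply to job rotation. These schemes do not restrict how the assignment changes between periods. Such restrictions appear, for general graphs, in multi-level bottleneck assignment (Dokka and Goerigk 2019).

For $K=1$, reaching a prescribed sequence is permutation routing on a path. Kawahara et al. (2019) show that odd-even sorting does this with at most one step more than the minimum. Routing controls only the final sequence, whereas energy usage depends on all the intermediate ones.

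### 2.3 Research gap and methods

We know of no earlier approximation scheme for the model with limited position changes when both $n$ and $m$ are arbitrary, even for $K=1$, identical vehicles and equal lengths.

Several of our tools are borrowed. Algorithm Merge is the block odd-even sort of Baudet and Stevenson (1978). Choosing a scale by pigeonhole and solving a program with few integer variables are standard in scheduling, as in Grage et al. (2019). Lemma 6(b) is the mean-square argument behind regularity lemmas; see Axenovich et al. (2013) for a version for sequences. Lemma 3 is flow rounding in the manner of Knuth (1995), and Halpern et al. (2026) prove a closely related statement for rankings.

The main new step is Lemma 8. It converts any schedule into one that can be rebuilt from a coarse description, with only a small loss for every vehicle.

## 3 Preliminaries

### 3.1 Problem statement and notation

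A set $V$ of $n$ vehicles travels over segments $t=0,\ldots,m-1$ of lengths $D_t\ge0$, with total length $D>0$. In position $k$, vehicle $j$ uses $\delta_j(1-\eta_k)$ units of energy per unit distance, where $\delta_j>0$ and $0\le\eta_1\le\cdots\le\eta_n<1$. We assume $\eta_1<\eta_n$, since otherwise the sequence is irrelevant. Vehicle $j$ has battery capacity $C_j$, initial SoC $S_j\le1$ and minimum SoC $\beta_j\ge0$. Its *allowance* is $A_j=(S_j-\beta_j)C_j$. All data are rational.

It is convenient to count from the rear, so we call position $k$ *level* $n+1-k$. Lower levels are cheaper. An *order* is a bijection from $V$ to the levels. A *schedule* is a sequence of orders $p=(p_0,\ldots,p_{m-1})$ in which $p_0$ is given and
$$|p_{t+1}(j)-p_t(j)|\le K\quad\text{for all } j \text{ and } t.$$
We may assume $1\le K\le n$. The usage of vehicle $j$ is
$$U_j(p)=\delta_j\sum_t D_t\,(1-\eta_{n+1-p_t(j)}).$$

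A schedule is *feasible* if $U_j(p)\le A_j$ for all $j$. Problem $TU$ minimizes $\sum_jU_j(p)$, and problem $MU$ minimizes $\max_jU_j(p)$, over feasible schedules. In the notation of Chen and Hall (2026a), these are $n,m\mid\pi_1,pc\le K\mid TU$ and $n,m\mid\pi_1,pc\le K\mid MU$. The allowances are *slack* if $A_j\ge\delta_j(1-\eta_1)D$ for all $j$, in which case every schedule is feasible.

Our bounds use the quantities
$$\Lambda=(\eta_n-\eta_1)D\qquad\text{and}\qquad v=\frac{m\sum_tD_t^2}{D^2}.$$
Here $\delta_j\Lambda$ is the difference, for vehicle $j$, between leading throughout and being last throughout. The number $v$ is one plus the squared coefficient of variation of the lengths. It is at most the ratio of the largest length to the average length.

We write $f$ for a computable function, not always the same one. We write poly for a polynomial in the input length whose degree is an absolute constant.

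### 3.2 Preliminary results

We first determine, up to an additive constant, how many steps are needed to move between two orders $\sigma$ and $\tau$.

A *passing pair* $(F,B)$ consists of two nonempty sets of vehicles such that all of $F$ is below all of $B$ in $\sigma$, and above all of $B$ in $\tau$. Let $\chi(\sigma,\tau)$ be the largest value of $|F|+|B|$, or $0$ if there is no passing pair.

For real $a$, let $\sigma[a]=\{j:\sigma(j)\le a\}$. For integers $0\le a,b\le n$, let
$$X_{\sigma\tau}(a,b)=|\sigma[a]\,\triangle\,\tau[b]|.$$
If the two sets are nested, this equals $|a-b|$. Otherwise it is larger, and $(\sigma[a]\setminus\tau[b],\ \tau[b]\setminus\sigma[a])$ is a passing pair. Every passing pair is contained in one of this form. Hence, for $\Gamma\ge0$,
$$\chi(\sigma,\tau)\le\Gamma\iff X_{\sigma\tau}(a,b)\le\max\{\Gamma,|a-b|\}\ \text{ for all } a,b.\tag{1}$$

**Lemma 1.** *Every schedule satisfies $\chi(p_s,p_{s+r})\le(r+1)K$.*

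**Proof:** We use induction on $r$, the case $r=0$ being trivial. Put $\sigma=p_s$, $\tau=p_{s+r}$ and $\tau'=p_{s+r+1}$. Given $a$ and $b$, let $b'=\min\{n,b+K\}$ if $a\ge b$, and $b'=\max\{0,b-K\}$ otherwise. The sets $\tau'[b]$ and $\tau[b']$ are nested, so they differ in at most $K$ vehicles. By (1),
$$X_{\sigma\tau'}(a,b)\le\max\{(r+1)K,|a-b'|\}+K.$$
If $|a-b|\ge K$, then $|a-b'|=|a-b|-K$. Otherwise $|a-b'|\le K$. In both cases the bound is at most $\max\{(r+2)K,|a-b|\}$. ∎

For the converse, divide the levels into *bands* of $K$ consecutive levels, starting at level 1. In the next algorithm, we complete the last band with dummy vehicles that have the same levels in $\sigma$ and $\tau$. They never move and do not affect $\chi$.

**Algorithm Merge**

**Step 0:** Starting from $\sigma$, sort each band by $\tau$.

**Step $r=1,2,\ldots$:** For every $i\equiv r\pmod2$ with $1\le i<n/K$, sort the union of bands $i$ and $i+1$ by $\tau$.

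**Lemma 2.** *Algorithm Merge moves each vehicle by at most $K$ levels per step, and reaches $\tau$ within $\lceil\chi(\sigma,\tau)/K\rceil+2$ steps. If $\sigma$ and $\tau$ agree on levels $1,\ldots,u$, then the vehicles on these levels never move.*

**Proof:** After Step 0, all bands remain sorted. When two sorted bands are merged, a vehicle changes its relative order only with vehicles of the other band, so it moves at most $K$ levels. The last statement is immediate.

Write $\chi=\chi(\sigma,\tau)$ and fix $b$. Let $\sigma_r$ be the order after Step $r$, and let $x_r(i)=X_{\sigma_r\tau}(iK,b)$. Suppose that Step $r$ merges bands $i$ and $i+1$. Afterwards, either band $i$ lies within $\tau[b]$, or band $i+1$ is disjoint from $\tau[b]$. Accordingly,
$$x_r(i)=x_{r-1}(i-1)-K\quad\text{or}\quad x_r(i)=x_{r-1}(i+1)-K.$$
The bound $x_r(i)\le\max\{\chi-rK,|iK-b|\}$ holds for $r=0$ by (1), and it always holds for $i\in\{0,n/K\}$. By induction, it holds whenever $i\equiv r\pmod 2$.

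Take $b=iK$, and let $r$ be whichever of $\lceil\chi/K\rceil$ and $\lceil\chi/K\rceil+1$ has the parity of $i$. Then $x_r(i)=0$. Hence, after Step $\lceil\chi/K\rceil+1$, every band holds the correct vehicles in sorted order. ∎

The next lemma replaces a weighted average of orders by a few orders, with an error that does not depend on the number of vehicles.

**Lemma 3.** *Let $c:\{1,\ldots,u\}\to[0,1]$ be nondecreasing. Let $\pi_t$ be finitely many orders of $u$ vehicles, with weights $\omega_t\ge0$ that sum to one. For every integer $r\ge1$ there are orders $\rho_1,\ldots,\rho_r$ such that, for every vehicle $j$,*
$$\sum_{e=1}^rc(\rho_e(j))\le r\sum_t\omega_tc(\pi_t(j))+1.$$

**Proof:** Let $y_{jz}=r\sum_{t:\pi_t(j)=z}\omega_t$. All row and column sums of $y$ equal $r$. View $y$ as a flow in which vehicle $j$ sends $r$ units into the chain $(j,1)\to\cdots\to(j,u)$, and node $(j,z)$ delivers $y_{jz}$ units to level $z$. The arc entering $(j,z)$ carries the tail sum $\sum_{z'\ge z}y_{jz'}$.

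By flow integrality, there is a nonnegative integer matrix $y'$ with the same row and column sums, whose tail sums exceed those of $y$ by less than one. Summation by parts gives $\sum_zc(z)(y'_{jz}-y_{jz})\le c(u)-c(1)\le1$. By König's theorem, $y'$ is a sum of $r$ permutation matrices. ∎

We also use the following result of Lenstra (1983); see also Kannan (1987). A mixed integer linear program with $k$ integer variables and any number of continuous variables can be solved in $f(k)\,\mathrm{poly}$ time.

### 3.3 Overview of the results

Throughout, $0<\epsilon\le1$ is rational and $q=\lceil400v/\epsilon^2\rceil$. In Table 1, "tolerance" means that vehicle $j$ may exceed its battery limit by $\epsilon\delta_j\Lambda$.

**Table 1.** Results for arbitrary $n$ and $m$.

| Assumptions | Objective | Result | Time | Reference |
|---|---|---|---|---|
| Identical vehicles, fixed $K$, $v\le2$ | Feasibility, $MU$ | Strongly NP-hard | | Proposition 1 |
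| None | $TU$, $MU$ | Additive scheme, with tolerance | $(K+1)^{f(q)}\,\mathrm{poly}$ | Theorem 1 |
| $m$ large in terms of $q$ | $TU$, $MU$ | Additive scheme, with tolerance | $f(q)\,\mathrm{poly}$ | Theorem 1 |
| Slack allowances, $v$ and $1/(1-\eta_n)$ bounded | $TU$, $MU$ | PTAS; EPTAS for fixed $K$ | $(K+1)^{f(1/\epsilon)}\,\mathrm{poly}$ | Corollary 1 |
| No shared charger capacity | Charging cost | At most optimal cost, with tolerance | $(K+1)^{f(q)}\,\mathrm{poly}$ | Proposition 4 |
| Slack allowances | SoC variance | Additive error $5\epsilon$ | $(K+1)^{f(q)}\,\mathrm{poly}$ | Proposition 5 |

## 4 Minimizing Total and Maximum Energy Usage

### 4.1 Intractability

Chen and Hall (2026a) reduce 3-Partition to the unrestricted problem. We adapt their idea of encoding the integers in segment lengths, so that only adjacent swaps are needed.

**Proposition 1.** *For every fixed $K\ge1$, deciding feasibility is strongly NP-hard, and so is $MU$ with slack allowances. This holds even for identical vehicles, $\eta_n=1/2$, and segment lengths within a factor of two.*

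**Proof:** In 3-Partition, we are given integers $x_1,\ldots,x_{3n}$ in $(X/4,X/2)$ with sum $nX$, and must split them into $n$ triples with sum $X$ each. This problem is strongly NP-complete (Garey and Johnson 1979).

Let $W=nX+1$. Create $3n$ rounds of $4n$ segments each. The $2n$th segment of round $i$ has length $W+x_i$, and all other segments have length $W$. Set $\delta_j=2$, $\eta_1=0$, $\eta_2=\cdots=\eta_n=1/2$ and $A_j=D+D/n$. Then $U_j$ equals $D$ plus the distance over which $j$ leads. So a schedule is feasible if and only if every vehicle leads for a distance of exactly $D/n=12nW+X$.

($\Rightarrow$) Given a partition, assign one triple to each vehicle. Alternately swap all the pairs in positions $(2,3),(4,5),\ldots$ and all the pairs in positions $(1,2),(3,4),\ldots$. The product of these two steps is an $n$-cycle. Hence, over $2n$ segments, each vehicle leads for two consecutive segments, after which the initial order recurs.

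In round $i$, run this cycle, but hold the order for $2n$ extra segments when the owner of $x_i$ leads. The owner's turn then contains the $2n$th segment of the round. Each vehicle leads for $12n$ segments in all, of total length $12nW+X$.

($\Leftarrow$) In a feasible schedule, the integers $x_i$ on the segments led by any one vehicle sum to $X$ modulo $W$. Their sum is less than $W$, so it equals $X$.

For $MU$, make the allowances slack and use $D+D/n$ as the threshold. ∎

The objective values in this reduction are integers, polynomially bounded in $n$ and $X$. Hence $MU$ has no FPTAS on these instances unless $P=NP$.

### 4.2 Rounding and menus

Let $c_0(z)=(\eta_n-\eta_{n+1-z})/(\eta_n-\eta_1)$. This function is nondecreasing with values in $[0,1]$, and the usage factor at level $z$ is $1-\eta_n+(\eta_n-\eta_1)c_0(z)$. Define
$$c(z)=\frac{\lceil q\,c_0(z)\rceil}{q},\qquad\theta=\frac{2vD}{\epsilon m},\qquad d_t=\min\{1,D_t/\theta\}.$$
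A level $z$ is a *jump* if $c(z)<c(z+1)$. There are at most $q$ jumps.

A *profile* is a function $g$ from the segments to $[0,1]$. A *plan* gives each vehicle $j$ a profile $g_j$. The *planned usage* of $j$ on segment $t$ is $\delta_jD_t\,(1-\eta_n+(\eta_n-\eta_1)g_j(t))$.

A schedule $p$ *realizes* a plan if $c(p_t(j))\le g_j(t)$ for all $j$ and $t$. A plan *covers* a schedule $p$ if, for every vehicle $j$ and every interval $J$ of segments,
$$\sum_{t\in J}d_t\,\big(g_j(t)-c(p_t(j))\big)\le 80m/q.\tag{2}$$

**Lemma 4.** *If a schedule realizes a plan, then no vehicle exceeds its planned usage on any segment. If a plan covers $p$, then over any interval the planned usage of $j$ exceeds its usage under $p$ by at most $\epsilon\delta_j\Lambda$.*

**Proof:** The first statement follows from $c_0\le c$. For the second, note that $D_t-\theta d_t\ge0$ and $\sum_t(D_t-\theta d_t)\le\sum_tD_t^2/\theta=\epsilon D/2$. Since $c\le c_0+1/q$, inequality (2) gives
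$$\sum_{t\in J}D_t\big(g_j(t)-c_0(p_t(j))\big)\le\frac{81\theta m}{q}+\frac{\epsilon D}{2}\le\epsilon D.$$
Multiply by $\delta_j(\eta_n-\eta_1)$. ∎

A *menu* is a family of realizable plans such that every schedule is covered by one of them. In our menus, each vehicle's profile comes from an explicit list of at most $f(q)$ profiles.

Suppose that costs $\phi_j(g)\in\mathbb Q\cup\{\infty\}$ are given for the listed profiles. To *optimize* over the menu is to find a plan in it that minimizes $\sum_j\phi_j(g_j)$, together with a schedule that realizes it, or to report that all its plans have infinite cost.

We first reduce the number of vehicles. Cut the platoon between levels $z$ and $z+1$ whenever $z$ is more than $mK$ away from every jump. Each resulting *piece* has at most $q(2mK+1)+1\le4qmK$ levels.

**Lemma 5.** *For every schedule $p$ there is a schedule $p'$ in which no vehicle leaves its piece and $c(p'_t(j))=c(p_t(j))$ for all $j$ and $t$.*

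**Proof:** Treat the cuts one at a time, and view each step as a permutation of the levels. In any step, equally many moves cross the cut at $z$ in each direction. Pair each upward move $x\to y$ with a downward move $x'\to y'$, and replace them by $x\to y'$ and $x'\to y$.

We have $x,y'\in(z-K,z]$ and $x',y\in(z,z+K]$. So the new moves are allowed and do not cross this cut. They cross no earlier cut, because all four levels lie on the same side of it.

If a vehicle's trajectory changes, then both its old and its new trajectory visit $(z-K,z+K]$. Both therefore stay within $(z-mK,z+mK]$, where $c$ is constant. ∎

By Lemma 5, the product of menus for the pieces is a menu for the platoon, and it can be optimized piece by piece. In Sections 4.3 and 4.4 we work with one piece and renumber its levels from 1. Thus $n\le4qmK$, and $c$ is nondecreasing with values in $\{0,1/q,\ldots,1\}$.

### 4.3 Problem with fixed $m$ and arbitrary $n$

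Write each level as $(i-1)K+o$, where $i$ is its band and $o\in\{1,\ldots,K\}$ is its *offset*. A move within a band is always allowed. A move to the next higher band is allowed exactly when the offset does not increase. A move to the next lower band is allowed exactly when the offset does not decrease.

A *route* $\kappa$ specifies a band $i_t$ and a value $g_\kappa(t)$ of $c$ for each segment, with $|i_{t+1}-i_t|\le1$. There are at most $(4qm(q+1))^m$ routes. A *labeling* assigns to each pair $(t,z)$ a route whose band and value on segment $t$ are those of level $z$. Let $n_{\kappa t}(o)$ count the levels with offset at most $o$ that have label $\kappa$ on segment $t$.

A labeling is *consistent* if, for all $\kappa$, $o$ and $t<m-1$,
$$(i_{t+1}-i_t)\big(n_{\kappa,t+1}(o)-n_{\kappa t}(o)\big)\ge0\qquad\text{and}\qquad n_{\kappa,t+1}(K)=n_{\kappa t}(K).\tag{3}$$

**Algorithm Sweep**

**Step 0:** The state after offset $o$ is the vector of all counts $n_{\kappa t}(o)$. Start from the zero vector.

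**Step 1:** For $o=1,\ldots,K$, extend each state by every way of labeling the pairs $(t,z)$ in which $z$ has offset $o$. Labeling $(0,p_0(j))$ with $\kappa$ costs $\phi_j(g_\kappa)$. Discard states that violate the inequalities in (3), and keep the cheapest way of reaching each other state.

**Step 2:** Choose the cheapest final state that satisfies the equations in (3), and recover its labeling. For each $\kappa$, $t$ and $k$, move the vehicle on the $k$th lowest level labeled $\kappa$ on segment $t$ to the $k$th lowest such level on segment $t+1$.

**Proposition 2.** *The plans $g_j(t)=c(p_t(j))$, taken over all schedules $p$, form a menu. Algorithm Sweep optimizes over it in $(K+1)^{f(q,m)}\,\mathrm{poly}$ time.*

**Proof:** Each of these plans covers, and is realized by, its own schedule. Given a schedule, label each pair $(t,z)$ with the route of the vehicle that occupies it. The rules on offsets imply (3). Conversely, (3) implies that the moves in Step 2 obey these rules. The moves preserve labels, so each vehicle follows the route assigned to it on segment 0.

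Each count is at most $K$, so there are at most $(K+1)^{f(q,m)}$ states per offset. At most $4qm^2$ pairs share an offset, so each state has at most $f(q,m)$ extensions. ∎

### 4.4 Problem with large $m$ and arbitrary $n$

For a long journey, we record the order only at a bounded number of times, and only roughly. This causes two errors. The rebuilt schedule runs slightly late, and between the recorded times a vehicle may drift upward across a jump.

A suitable choice of time scale makes the delay harmless. To offset the drift, small groups of vehicles take turns moving far ahead, which pushes all the others back. There is no room for this at the very rear. The few vehicles that spend much time there share the last positions separately.

Let $\bar k=q^2+q$, let $M_k=q^{8^k}$ for $k=0,\ldots,\bar k$, and let $\bar M=M_{\bar k}$. We assume $m>m_0(q)$, where $m_0(q)\ge\bar M$ is fixed in the proof of Lemma 8.

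Append segments with $d_t=0$ until $\bar M$ divides $m$, and extend schedules by keeping their last order. This at most doubles $m$. It therefore suffices to prove (2) with $40m/q$ on the right, for the new $m$. Set $c(z)=c(n)$ for $z>n$.

Let $d^{(k)}$ be obtained by splitting the segments into $M_k$ intervals of equal size and replacing $d$ by its average on each interval.

**Lemma 6.** *For some $k<\bar k$, both of the following hold:*

*(a) $c$ is constant on $[Km/M_{k+1},\,Km/M_k]$;*

*(b) $\sum_t|d^{(k+1)}_t-d^{(k)}_t|\le m/q$.*

**Proof:** Condition (a) fails only if $[Km/M_{k+1},Km/M_k)$ contains a jump. This happens for at most $q$ values of $k$.

The partitions are nested, so the vectors $d^{(k+1)}-d^{(k)}$ are pairwise orthogonal. Their squared norms sum to at most $\sum_td_t^2\le m$. By the Cauchy–Schwarz inequality, each failure of (b) contributes more than $m/q^2$. Thus (b) fails for fewer than $q^2$ values of $k$. ∎

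Fix such a $k$, and put $M=M_k$, so that $M\ge q\ge400$. Define the integers
$$P=\frac mM,\quad L=\frac m{M^4},\quad \ell=\frac m{M^6},\quad w=K\ell,\quad Z=\frac{w}{M^2},\quad h=4MKL,\quad E=M^4.$$
Note that $KL=M^2w$, $K\le w$ and $n\le4M^7w$. Since $Z=Km/M^8$ and $2h\le Km/M$, Lemma 6(a) gives
$$c\text{ is constant on }[Z,2h].\tag{4}$$

Divide the journey into $M$ *periods* of $P$ segments, into $E$ *stages* of $L$ segments, and into *slots* of $\ell$ segments. The stages are numbered $e=0,\ldots,E-1$.

For a period $I$, let $\mu_I$ be the average of $d$ on $I$, and let $\xi_I=\sum_{t\in I}|d^{(k+1)}_t-\mu_I|$. Then $\sum_I\xi_I\le m/q$. The vectors $d$ and $d^{(k+1)}$ have the same sum on each slot. Hence every $\psi:I\to[0,1]$ that is constant on slots satisfies
$$\Big|\sum_{t\in I}d_t\psi(t)-\mu_I\sum_{t\in I}\psi(t)\Big|\le\xi_I.\tag{5}$$

Divide the levels into *cells* by cutting after each multiple of $w$, after each jump, and after $Z$. There are at most $4M^7+q+1$ cells, and $c$ is constant on each. The *boundaries* are $0$ and the top levels of the cells. A cell is *low* if its top level is at most $Z$.

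The schedule that we build has two *legs* for each stage $e$. Leg $2e+1$ is a *transfer*, and leg $2e+2$ is a *cruise*. Leg $i$ has a capacity $\Gamma_i$ and lasts $r_i=\Gamma_i/K+4\ell$ segments, as follows.

| Leg | $\Gamma_i$ | $r_i$ |
|---|---|---|
| Transfer in the first stage of a period | $4h$ | $16ML+4\ell$ |
| Any other transfer | $2w$ | $6\ell$ |
| Cruise | $KL+6w$ | $L+10\ell$ |

Let $T_i=r_1+\cdots+r_i$, with $T_0=0$. Leg $i$ consists of the segments $T_{i-1}\le t<T_i$, and anything scheduled after segment $m-1$ is discarded. Every $T_i$ is a multiple of $\ell$, and $T_{2E}\ge m$. The cruise of stage $e$ starts at
$$T_{2e+1}\in[eL,\ eL+\Delta],\qquad\text{where }\Delta=16E\ell+16M^2L=32m/M^2.\tag{6}$$

An *itinerary* is a sequence of cells $\kappa=(\kappa_0,\ldots,\kappa_{2E})$ such that $\kappa_i=\kappa_{i-1}$ whenever leg $i$ is a cruise and $\kappa_{i-1}$ is low. Its profile $g_\kappa$ equals 1 on transfers. On a cruise $i$, let $z$ be the top level of $\kappa_{i-1}$. Then $g_\kappa$ equals $c(z)$ if this cell is low, and $c(z+Kr_i)$ otherwise.

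For boundaries $a$ and $b$, let $\mathcal K_i(a,b)$ be the set of itineraries that satisfy exactly one of $\kappa_{i-1}\subseteq[1,a]$ and $\kappa_i\subseteq[1,b]$.

**Algorithm Itinerary**

**Step 0:** Choose $k$ as in Lemma 6, and list the itineraries.

**Step 1:** Introduce an integer variable $y_\kappa$ for each itinerary, and a continuous variable $x_{j\kappa}\ge0$ whenever $p_0(j)\in\kappa_0$. Fix variables of infinite cost at zero. Minimize $\sum_{j,\kappa}\phi_j(g_\kappa)x_{j\kappa}$ subject to
$$\sum_\kappa x_{j\kappa}=1\ \text{ for all } j,\qquad\sum_jx_{j\kappa}=y_\kappa\ \text{ for all }\kappa,\tag{7}$$
$$\sum_{\kappa:\,\kappa_i=W}y_\kappa=|W|\quad\text{for all cells }W\text{ and }i=0,\ldots,2E,\tag{8}$$
$$\sum_{\kappa\in\mathcal K_i(a,b)}y_\kappa\le\max\{\Gamma_i,|a-b|\}\quad\text{for all legs }i\text{ and boundaries }a,b.\tag{9}$$

**Step 2:** With $y$ fixed, (7) is a transportation problem. Take an optimal integer solution $x$. It gives each vehicle $j$ an itinerary $\kappa(j)$.

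**Step 3:** Let $\hat\tau_i$ be the order that puts each $j$ in cell $\kappa_i(j)$ and sorts each cell by $p_0$. During leg $i$, run Algorithm Merge from $\hat\tau_{i-1}$ to $\hat\tau_i$.

Let $\mathcal M$ be the family of plans $(g_{\kappa(j)})_{j\in V}$ that arise from integer solutions of (7)–(9), regardless of cost.

**Lemma 7.** *Step 3 realizes every plan in $\mathcal M$.*

**Proof:** By (8), the orders $\hat\tau_i$ are well defined, and $\hat\tau_0=p_0$. Fix a leg $i$, and write $\sigma=\hat\tau_{i-1}$, $\tau=\hat\tau_i$ and $X=X_{\sigma\tau}$. The left side of (9) is $X(a,b)$.

We claim that $\chi(\sigma,\tau)\le\Gamma_i+2w$. Take integers $a,b$ such that $\sigma[a]$ and $\tau[b]$ are not nested. By symmetry, assume $a\le b$. Round $a$ up to the nearest boundary $a'$, and round $b$ down to the nearest boundary $b'$. Then $\sigma[a']\not\subseteq\tau[b']$.

If $a'\le b'$, this implies $X(a',b')>|a'-b'|$. If $a'>b'$, then $|a'-b'|\le2w\le\Gamma_i$. In both cases (9) gives $X(a',b')\le\Gamma_i$. So $X(a,b)\le\Gamma_i+2w$, as claimed.

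By Lemma 2, Algorithm Merge finishes within $\Gamma_i/K+2\ell+2\le r_i$ steps. At the two ends of a cruise, the low cells hold the same vehicles in the same order, so these vehicles do not move. Any other vehicle rises by at most $Kr_i$ levels during the cruise. Thus every profile is respected. ∎

**Lemma 8.** *If $m_0(q)$ is large enough, every schedule $p$ is covered by a plan in $\mathcal M$.*

**Proof:** Put $p_m=p_{m-1}$, and let $\sigma_e=p_{eL}$ for $e=0,\ldots,E$. We construct orders $\tau_0,\ldots,\tau_{2E}$ and give each vehicle the sequence of cells that it occupies in them.

*Part 1: Residents and groups.* Call $j$ a *resident* if $p_0(j)\le Z$, or if $p_t(j)\le Z$ on more than $m/M$ segments. There are at most $Z+MZ\le w$ residents. Let $R_e$ be the set of residents with $p_t(j)\le Z$ for some $t\le eL$. These sets increase with $e$, and $R_0=p_0[Z]$.

We partition the nonresidents into $M$ *groups*, one for each period. We require that, for every group $G$ and every set of the form $Y=\sigma_e[a]\,\triangle\,\sigma_{e'}[b]$,
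$$\big|\,|Y\cap G|-|Y|/M\,\big|\le2w.\tag{10}$$

To obtain such a partition, assign all vehicles to groups independently and uniformly. By Hoeffding's (1963) inequality, a given pair $(Y,G)$ deviates by more than $w$ with probability at most $2\exp(-2w^2/n)$. Since $n\le4M^7w$, the probability that some pair does so is at most
$$2M(E+1)^2(4M^7w+1)^2\exp\big(-w/(2M^7)\big).$$
We have $M\le\bar M$ and $w\ge m/\bar M$. We can therefore fix $m_0(q)$ so that this is less than one whenever $m>m_0(q)$. Deleting the residents then changes each count by at most $w$, which gives (10).

*Part 2: The orders.* Consider a period $I$ with group $G$ and first stage $e_0$, and write $R_I=R_{e_0}$. Apply Lemma 3 to the orders that $p_t$, $t\in I$, induce on $R_I$. Use $r=M^3$ and weights proportional to $d_t$, or any weights if $\mu_I=0$. This gives an order $\rho_e$ of $R_I$ for each stage $e$ of $I$. A level in an induced order is at most the original level, and $rL=P$. Hence
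$$\mu_IL\sum_{e\text{ in }I}c(\rho_e(j))\le\sum_{t\in I}d_tc(p_t(j))+L\qquad\text{for }j\in R_I.\tag{11}$$
Extend $\rho_e$ to $R_e$ by placing $R_e\setminus R_I$ above $R_I$.

In stage $e$ of $I$, a vehicle $j\notin G$ has *initial key* $\sigma_e(j)$ and *final key* $\sigma_{e+1}(j)$. For $j\in G$, both keys are increased by $h+\frac12$. Let $\tau_0=p_0$. Reading upward from level 1:

- $\tau_{2e+1}$ lists $R_e$ in the order $\rho_e$, and then all other vehicles by increasing initial key.
- $\tau_{2e+2}$ lists $R_e$ in the order $\rho_e$, then the newcomers $N_e=R_{e+1}\setminus R_e$ in any order, and then all other vehicles by increasing final key.

Since $|R_e|\ge\min\{Z,n\}$, the low cells contain only members of $R_e$, and these have the same levels in both orders. So the cell sequences are itineraries, and (7) and (8) hold. By (1), constraint (9) will follow if $\chi(\tau_{i-1},\tau_i)\le\Gamma_i$ for every leg.

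*Part 3: Transfers.* Both $\tau_{2e}$ and $\tau_{2e+1}$ have $R_e$ on their lowest levels. A passing pair therefore lies within $R_e$, and has at most $w$ vehicles, or it avoids $R_e$.

Outside $R_e$, the two orders agree unless $e$ is the first stage of a period. In that case, they still agree on any two vehicles whose levels in $\sigma_e$ differ by more than $h$. Each side of a passing pair then lies within $h$ levels of a member of the other side. So the pair has at most $4h$ vehicles.

*Part 4: Cruises.* Let $(F,B)$ be a passing pair for $(\tau_{2e+1},\tau_{2e+2})$. It avoids $R_e$.

First suppose that $B\subseteq N_e$, and take $j\in B$. This vehicle is in no group, and under $p$ it reaches a level at most $Z$ within $L$ steps of $\sigma_e$. Its initial key is therefore at most $Z+KL$. All members of $F$ have smaller initial keys. Hence $|F|+|B|\le Z+KL+w\le KL+6w$.

Now suppose that $B'=B\setminus N_e$ is nonempty. Then $F$ avoids $N_e$, because $F$ ends above $B'$. Let $a$ be the largest initial key in $F$, and let $b$ be the largest final key in $B'$. All initial keys in $B'$ exceed $a$, and all final keys in $F$ exceed $b$. The two keys of a vehicle differ by at most $KL$, so $|a-b|<KL$.

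The members of $F\cup B'$ outside $G$ and inside $G$ lie, respectively, in
$$Y=\sigma_e[a]\,\triangle\,\sigma_{e+1}[b]\qquad\text{and}\qquad Y'=\sigma_e[a-h-\tfrac12]\,\triangle\,\sigma_{e+1}[b-h-\tfrac12].$$
In each of these sets, the two thresholds differ by at most $KL$ after being rounded down and truncated to $[0,n]$. By Lemma 1 and (1), we have $|Y|,|Y'|\le KL+K$. Now (10) gives
$$|F|+|B|\le|N_e|+\Big(1-\frac1M\Big)|Y|+\frac1M|Y'|+4w\le KL+6w.$$
Thus the plan belongs to $\mathcal M$.

*Part 5: Profile values.* Fix a vehicle $j$. Let $g$ be its profile, and let $\gamma_e$ be the value that its itinerary gives to the cruise of stage $e$. Let $I$ be the period of that stage, and $G$ the group of $I$.

If $j\in R_I$, its level is $\rho_e(j)\le w$, and $\gamma_e=c(\rho_e(j))$. For a low cell this holds by definition, and for any other cell it follows from (4).

If $j\notin G\cup R_e$, we claim that
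$$\gamma_e\le c(p_t(j))\quad\text{for every segment }t\text{ of stage }e\text{ with }p_t(j)>Z.\tag{12}$$
Let $z=\sigma_e(j)$ and $z'=\tau_{2e+1}(j)$. By definition, $\gamma_e\le c(z'+KL+11w)$. Every vehicle at or below $j$ in $\tau_{2e+1}$ lies in $R_e$ or has initial key at most $z$. So $z'\le z+w$. If $z\le h$, then $\gamma_e\le c(2h)=c(Z)$, and (12) follows.

If $z>h$, apply (10) to the $h$ vehicles on levels $z-h+1,\ldots,z$ of $\sigma_e$. At least $h/M-2w=4KL-2w$ of them lie in $G$, and their initial keys exceed $z$. Hence $z'\le z-4KL+3w$, and
$$\gamma_e\le c(z-3KL+14w)\le c(z-KL).$$
Since $p_t(j)\ge z-KL$ throughout stage $e$, this proves (12).

*Part 6: Total error.* Take the first $L$ segments of each cruise that belongs to a stage of $I$. This gives $P$ distinct segments. By (6), at most $\Delta$ of them lie outside $I$, so they include all but at most $\Delta$ segments of $I$. The profile $g$ is constant on slots, so (5) gives
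$$\sum_{t\in I}d_tg(t)\le\mu_IL\sum_{e\text{ in }I}\gamma_e+\Delta+\xi_I.\tag{13}$$

Call $I$ *exceptional* if $j$ belongs to its group, or if $j\in N_e$ for one of its stages. Each vehicle has at most one exceptional period. Suppose that $I$ is not exceptional.

If $j\in R_I$, then (11) bounds the first term on the right of (13). In this case, set $\nu_I=0$.

Otherwise, let $\nu_I$ count the segments $t\in I$ with $p_t(j)\le Z$. Apply (5) to the function that equals $\gamma_e$ on stage $e$, and then use (12). This gives
$$\mu_IL\sum_{e\text{ in }I}\gamma_e\le\sum_{t\in I}d_tc(p_t(j))+\nu_I+\xi_I.$$
For a resident, $\nu_I=0$, since otherwise it would belong to $R_I$ or be a newcomer during $I$. For a nonresident, the numbers $\nu_I$ sum to at most $m/M$.

In both cases,
$$\sum_{t\in I}d_t\big(g(t)-c(p_t(j))\big)\le\Delta+2\xi_I+L+\nu_I.$$
An interval $J$ consists of whole periods and at most two partial periods. Each partial or exceptional period contributes at most $P$. The left side of (2) is therefore at most
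$$M\Delta+\frac{2m}q+ML+\frac mM+3P\le(32+2+1+1+3)\frac mq<\frac{40m}q.\qquad∎$$

**Proposition 3.** *If $m>m_0(q)$, then $\mathcal M$ is a menu, and Algorithm Itinerary optimizes over it in $f(q)\,\mathrm{poly}$ time.*

**Proof:** Lemmas 7 and 8 show that $\mathcal M$ is a menu. The numbers of cells and legs are bounded in terms of $q$, and hence so is the number of integer variables. Step 1 therefore takes $f(q)\,\mathrm{poly}$ time by Lenstra's theorem. By the integrality of transportation problems, Step 2 does not increase the cost. The remaining work fits within the same time bound. ∎

### 4.5 Problem with arbitrary $n$ and $m$

We combine the two cases.

**Algorithm OnRoad**

**Step 0:** Compute $q$, $c$ and $d$, and cut the platoon into pieces. To optimize over a piece, use Algorithm Sweep if $m\le m_0(q)$, and Algorithm Itinerary otherwise.

**Step 1:** Let $\hat U_j(g)$ be the total planned usage of vehicle $j$ under profile $g$. Set $\phi_j(g)=\infty$ if $\hat U_j(g)>A_j+\epsilon\delta_j\Lambda$, and $\phi_j(g)=\hat U_j(g)$ otherwise.

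**Step 2:** For $TU$, optimize over the menu. For $MU$, try each listed value $\hat U_j(g)$ as a threshold, give infinite cost to all profiles whose planned usage exceeds it, and keep the smallest threshold that admits a plan of finite cost.

**Step 3:** If no plan has finite cost, report infeasibility. Otherwise, return the schedule that realizes the chosen plan.

**Theorem 1.** *Let $0<\epsilon\le1$ and $q=\lceil400v/\epsilon^2\rceil$. Algorithm OnRoad either correctly reports infeasibility, or returns a schedule $p'$ that respects the limit $K$ and satisfies*
$$U_j(p')\le A_j+\epsilon\delta_j\Lambda\quad\text{for all }j.$$
*If the instance is feasible, the objective value of $p'$ exceeds the optimal value by at most $\epsilon\Lambda\sum_j\delta_j$ for $TU$, and by at most $\epsilon\Lambda\max_j\delta_j$ for $MU$. The running time is $(K+1)^{f(q)}\,\mathrm{poly}$. If $m>m_0(q)$, it is $f(q)\,\mathrm{poly}$ for every $K$.*

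**Proof:** Suppose that the instance is feasible, with optimal schedule $p^*$. By Lemma 5 and Propositions 2 and 3, some plan $(g^*_j)$ in the menu covers $p^*$. Lemma 4 gives $\hat U_j(g_j^*)\le U_j(p^*)+\epsilon\delta_j\Lambda$ for all $j$. This plan has finite cost, so the algorithm does not report infeasibility. The planned objective value of the chosen plan is no larger than that of $(g_j^*)$.

By Lemma 4, no vehicle uses more under the returned schedule than its planned usage. This proves the bounds on the allowances and on the objective. Since there are at most $n$ pieces and at most $nf(q)$ thresholds, the running times follow from Propositions 2 and 3. ∎

**Corollary 1.** *Consider instances with slack allowances in which $v$ and $1/(1-\eta_n)$ are bounded by constants. Both $TU$ and $MU$ have a PTAS when $n$, $m$ and $K$ are part of the input, and an EPTAS when $K$ is fixed.*

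**Proof:** Apply Theorem 1 with accuracy $\epsilon(1-\eta_n)$. Every schedule $p$ is feasible and satisfies $U_j(p)\ge\delta_j(1-\eta_n)D\ge(1-\eta_n)\delta_j\Lambda$. The error is therefore at most $\epsilon$ times the optimal value. Since $K\le n$, the running time is polynomial for fixed $\epsilon$. ∎

**Remark 1.** If battery limits must hold exactly, one can run the algorithm with the reduced allowances $A_j-\epsilon\delta_j\Lambda$. Any schedule that it returns is then feasible. The guarantee is relative to the best schedule that leaves this reserve, when one exists.

**Remark 2.** The bounds on $v$ and $\eta_n$ are mild. The test instances of Chen and Hall (2026a) have lengths between 30 and 50, so that $v\le5/3$, and they have $\eta_n=0.18$.

## 5 Extensions

The menu does not depend on the vehicles' usage rates, batteries or costs. Other problems can therefore be solved by changing only $\phi$.

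### 5.1 Charging during the journey

Suppose that vehicle $j$ can buy energy at the start of each segment, up to a given limit and at a given nonnegative unit price. Limits and prices may depend on the vehicle and the location, and chargers have no shared capacity.

If the vehicle buys $b_t$ and uses $u_t$ on segment $t$, its stored energy follows
$$Q_0=S_jC_j,\qquad Q_{t+1}=\min\{C_j,Q_t+b_t\}-u_t.$$
We seek a schedule and purchases of minimum total cost such that $Q_t\ge\beta_jC_j$ for every vehicle at every location.

**Proposition 4.** *Within the time bounds of Theorem 1, one can either correctly report infeasibility, or find a schedule and purchases under which the stored energy of each vehicle $j$ never falls below $\beta_jC_j-\epsilon\delta_j\Lambda$. If the instance is feasible, their cost is at most the optimal cost.*

**Proof:** Unrolling the recursion shows that $Q_{t+1}$ is the smallest of the quantities
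$$Q_0+\sum_{s=0}^t(b_s-u_s)\qquad\text{and}\qquad C_j+\sum_{s=r+1}^tb_s-\sum_{s=r}^tu_s\quad(0\le r\le t).$$
Let $\phi_j(g)$ be the least cost of purchases that keep all these quantities at or above $\beta_jC_j-\epsilon\delta_j\Lambda$, when $u$ is the planned usage under $g$. This is a linear program.

Each quantity involves the usage over a single interval. By Lemma 4, the optimal purchases are thus admissible for any plan that covers an optimal schedule. So the cheapest plan in the menu costs at most the optimum. Its purchases remain admissible when planned usage is replaced by actual usage, which is no larger on any segment. ∎

### 5.2 Balancing the final states of charge

The variance of the final SoC values is not monotone in the usages. Nevertheless, our one-sided bounds suffice, because every segment distributes the same set of positions.

**Proposition 5.** *Suppose that the allowances are slack. Within the time bounds of Theorem 1, one can find a schedule whose final SoC values have variance at most $5\epsilon$ above the minimum.*

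**Proof:** Let $x_j=(U_j/\delta_j-(1-\eta_n)D)/\Lambda$. This lies in $[0,1]$ for both actual and planned usage, and $\sum_jx_j$ is the same for all schedules. The final SoC of $j$ is an affine function $s_j(x_j)$. Since the allowances are slack, $s_j$ maps $[0,1]$ into $[0,1]$.

For $\mu\in[0,1]$, the function $(s_j(x)-\mu)^2+2x$ therefore has slope between 0 and 4. Let $\phi_j$ be its value at the planned usage, and let $p^*$ minimize the variance. By Lemma 4, and since the linear terms cancel, the returned schedule $p'$ satisfies
$$\frac1n\sum_j\big(s_j(x_j(p'))-\mu\big)^2\le\frac1n\sum_j\big(s_j(x_j(p^*))-\mu\big)^2+4\epsilon.$$
The left side is at least the variance under $p'$.

Try every multiple $\mu$ of $\epsilon$ in $[0,1]$, and keep the best schedule. One such $\mu$ is within $\epsilon$ of the mean final SoC under $p^*$. For this value, the right side is at most the minimum variance plus $\epsilon^2+4\epsilon\le5\epsilon$. ∎

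## 6 Concluding Remarks

When the segment lengths have a bounded coefficient of variation, a limit on position changes does not prevent near-optimal resequencing in polynomial time. For fixed $K$, slack allowances and savings bounded away from 100%, the approximability of maximum energy usage is now determined: there is an EPTAS, and there is no FPTAS unless $P=NP$.

Our running times involve iterated exponentials in $q$, so the scheme is not a practical procedure. It would be valuable to reduce this dependence. Two further questions remain open. The first is whether a PTAS exists for arbitrary segment lengths. Our method lets the schedule run slightly late, which fails when a few segments make up much of a long journey. The second is whether an EPTAS exists when $K$ is part of the input. Under the assumptions of Corollary 1, Theorem 1 reduces this question to journeys with a bounded number of segments.
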